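# One Non-convex Cut Makes the Global Semidefinite Hierarchy Exact for ReLU Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the level at which the semidefinite program (SDP) hierarchy for verifying ReLU neural networks (NNs) becomes exact once zero-variance cuts are added. The hierarchy uses one global moment matrix and no binary variables. Without cuts it is inexact at every level, already for three neurons. With the single cut that sets the variance of the objective to zero, it is exact at level $nL+3$ for every network with $n$ inputs and $L$ hidden layers, whatever the width, weights and input box. With $k$ optimally chosen cuts, where $1\le k<n$ and $L\ge4$, the worst-case level of exactness is $\Theta((n-k)L)$. The objective cut also makes level $\lfloor\log_2S\rfloor+2$ at least as tight as every ReLU-splitting branch-and-bound tree with $S$ leaves that uses the first-level SDP with fixed activation bounds. Moments across layers are necessary: with layer-based blocks and the objective cut, no level is exact for all weights of a fixed small architecture.

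## Introduction

Verifying a NN means deciding whether its output meets a specification throughout a set of inputs. Complete verifiers split the problem into cases. Incomplete verifiers solve one relaxation and fail when its gap is too large. Among the tightest relaxations in use are the global SDP (Raghunathan, Steinhardt, and Liang 2018) and the layer SDP (Batten et al. 2021). Both have a gap in general.

One way to narrow the gap is to raise the degree of the lifting, which leads to the moment hierarchy (Lasserre 2001; Newton and Papachristodoulou 2022). Known exactness results concern special cases. The first level is exact for certain problems with one hidden layer (Zhang 2020; Azuma, Kim, and Yamashita 2025). The second is exact for one-layer networks whose input-sharing graph is a matching (Azuma, Kim, and Yamashita 2026). General networks have an exact completely positive formulation (Brown et al. 2022), but this is not an SDP.

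Another way is to add non-convex cuts, which force chosen linear combinations of the variables to have zero variance (Luo, Bai, and Peng 2019; Ma and Sojoudi 2020). Cuts along a full basis recover the original problem. Lan, Zheng, and Lomuscio (2023) use only one per layer, the last acting on the objective, and enforce them iteratively. They prove that their bound lies between the layer SDP bound and the true optimum. This leaves open how much of the gap so few cuts can close.

In this paper we answer this question for the whole hierarchy. The first cut changes the level needed for exactness from infinity to at most $nL+3$. This order is optimal, and even $n/2$ cuts chosen with full knowledge of the network do not improve it. We know of no earlier exactness bound for general ReLU networks that is independent of the width. Adding a binary variable per neuron gives a level that grows with the number of neurons (Laurent 2003). The general Positivstellensatz bound of Lombardi, Perrucci, and Roy (2020) is a tower of exponentials in that number.

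The upper bound rests on a simple mechanism. A zero-variance objective keeps its value when a relaxed solution is conditioned on any event, however unlikely. We show that a suitable event involving at most $n$ neurons fixes the phase of every neuron in a layer. For the lower bound, we build a network in which each cut can be neutralised by sacrificing one input.

## Preliminaries

We consider networks $x_{i+1}=\mathrm{ReLU}(\hat x_{i+1})$, where $\hat x_{i+1}=W_ix_i+b_i$ for $0\le i<L$. The input $x_0\in\mathbb R^n$ ranges over a box. The hidden widths are arbitrary, and $N$ is the number of hidden neurons. An *execution* is the vector $(x_0,\dots,x_L)$ produced by an input in the box. The verification problem is

$$\gamma^*=\min\{\phi:=c^{\mathsf T}x_L+c_0\ :\ (x_0,\dots,x_L)\text{ is an execution}\},\tag{1}$$

and the instance is *robust* if $\gamma^*>0$.

Each neuron has two *slacks*, the affine functions $x_i(j)$ and $x_i(j)-\hat x_i(j)$. If $\ell$ is one of them, $\bar\ell$ denotes the other. The ReLU equation is equivalent to $\ell\ge0$, $\bar\ell\ge0$ and $\ell\bar\ell=0$.

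A *local inequality* is a non-constant affine function, either of one input or of one pair $(\hat x_i(j),x_i(j))$, that is non-negative on all executions. Examples are slacks, activation bounds and triangle cuts, even with exact bounds.

A list $\mathcal G$ is *admissible* if it consists of products of local inequalities and contains the constant $1$, the input bounds and all slacks. Our results hold for every choice of admissible lists. In particular, the upper bounds need no products. The lower bounds allow all products, including those used for reformulation-linearisation cuts (Lan, Zheng, and Lomuscio 2022).

## The Convex Hierarchy and Its Non-convex Enhancement

**Convex Relaxations.** For $r\ge1$, let $\mathcal E_r$ be the set of linear functionals $E$ on polynomials of degree at most $2r$ in $(x_0,\dots,x_L)$ such that

$$E(1)=1,\qquad E(gp^2)\ge0,\qquad E(\ell\bar\ell p)=0\tag{2}$$

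for all $g\in\mathcal G$, all slacks $\ell$, and all polynomials $p$ for which the degrees permit. These are semidefinite constraints. The *level-$r$ relaxation* minimises $E(\phi)$ over $\mathcal E_r$.

Take $r=1$ and let $\mathcal G$ be the list used by Batten et al. (2021). Positive semidefinite completion along the chain of layers then shows that this relaxation is equivalent to their layer SDP.

**Non-convex Relaxations.** For affine functions $a_1,\dots,a_k$, define

$$\gamma_r(a_1,\dots,a_k)=\inf\{E(\phi):E\in\mathcal E_r,\ E(a_j^2)=E(a_j)^2\text{ for all }j\}.\tag{3}$$

Each added equation is a *cut*. It is the constraint $v^{\mathsf T}(P-\mathbf x\mathbf x^{\mathsf T})v=0$ of Lan, Zheng, and Lomuscio (2023), and it involves only first and second moments. The cut on $\phi$ is the *objective cut*.

Evaluation at an execution is feasible for (3), so the value is at most $\gamma^*$. We call the relaxation *exact* when equality holds. Let $R(n,L,k)$ be the least $r$ such that every instance with $n$ inputs and $L$ hidden layers admits $k$ cuts that make level $r$ exact.

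**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for $n\ge2$ and $L\ge1$:*

1. *$R(n,L,0)=\infty$.*
2. *If $1\le k<n$, then $R(n,L,k)\le(n-k+1)L+3$. The objective cut and cuts on any $k-1$ inputs achieve this bound.*
3. *If $1\le k<n$ and $L\ge4$, then $R(n,L,k)\ge\kappa(n-k)L$.*
4. *If $k\ge n$, then $R(n,L,k)=1$.*

Items 2 and 3 are the main results and are proved in the next two sections.

Item 4 is the familiar propagation of rank one (see Zhang 2020). Put a cut on each input. If a pre-activation has zero variance, its slacks satisfy $0=E(\ell\bar\ell)=\mathrm{Var}(\ell)+E(\ell)E(\bar\ell)$. Both terms are non-negative, so both vanish. By induction, the mean of $E$ is an execution.

Item 1 follows from the next proposition. It is an instance of the principle that finite convergence fails when first-order optimality multipliers do not exist (Nie 2014).

**Proposition 2.** *Let $\phi=\mathrm{ReLU}(a)+\mathrm{ReLU}(b)-\mathrm{ReLU}(a+b)$ on $[-1,1]^2$. Then $\gamma^*=0$, but every convex level has a negative value.*

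*Proof.* Clearly $0\le\phi\le1$ and $\phi(0)=0$. Let $\mu$ be expectation over executions with uniform input. Let $Dp$ be the derivative of $p$ at the origin with respect to the variable of the third neuron. Set

$$E(p)=(1-\varepsilon)p(0)+\varepsilon\mu(p)+2\varepsilon Dp.$$

Then $E(1)=1$ and $E(\phi)\le-\varepsilon$. The equalities in (2) hold because each $\ell\bar\ell$ vanishes to second order at the origin.

The local inequalities generate a polyhedral cone, so only finitely many products $g$ need checking. For each of them,

$$E(gp^2)=[(1-\varepsilon)g(0)+2\varepsilon Dg]\,p(0)^2+4\varepsilon g(0)p(0)Dp+\varepsilon\mu(gp^2).$$

A local inequality that vanishes at the origin is a non-negative combination of slacks. Hence $g(0)=0$ implies $Dg\ge0$, and so $E(gp^2)\ge0$.

Suppose $g(0)>0$. If $\mu(gp^2)=0$, then $p$ vanishes on all executions near the origin. These form a union of segments from the origin that span $\mathbb R^5$, so $Dp=0$. By finite dimensionality, $(Dp)^2\le C\mu(gp^2)$ for some $C$ and all $p$ of degree at most $r$. For small $\varepsilon>0$, completing the square gives

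$$E(gp^2)\ge\varepsilon\mu(gp^2)-8\varepsilon^2g(0)(Dp)^2\ge0.\qquad\square$$

For larger $n$ and $L$, add unused inputs and layers that copy the three neurons. Extend $E$ by setting the new inputs to zero and identifying each copy with its original.

## An Iterative Algorithm for Rounding the Non-convex Relaxation

This section turns a feasible point of (3) into an execution with the same objective value. We first describe conditioning, then apply it to one layer, and finally iterate over the layers.

**Conditioning.** We say that $E$ *enforces* an affine function $a$ if $E(a^2)=0$. By Cauchy–Schwarz, $E(ap)=0$ then holds whenever $\deg p\le r$. A cut on $a$ says that $a-E(a)$ is enforced. A neuron is *settled* if one of its slacks is enforced.

**Lemma 3.** *Let $r\ge3$ and $E\in\mathcal E_r$, and let $\ell$ be a slack with $E(\ell^2)>0$. Then $E_\ell(p)=E(\ell^2p)/E(\ell^2)$ belongs to $\mathcal E_{r-1}$. It enforces $\bar\ell$ and every affine function enforced by $E$.*

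*Proof.* The constraints (2) for $E_\ell$ are among those for $E$. The equality constraint gives $E(\ell^2\bar\ell^2)=0$. If $E$ enforces $a$, then $E(\ell^2a^2)=E(a\cdot a\ell^2)=0$, because $\deg(a\ell^2)\le r$. □

**Settling a Layer.** Conditioning on each neuron in turn would cost $N$ levels. The next lemma removes the dependence on the width. It uses the small bases of convex programs (Matoušek, Sharir, and Welzl 1996). The extremal choice in its proof is related to recursive teaching in learning theory (Doliwa et al. 2014).

**Lemma 4.** *Let $E\in\mathcal E_r$. Suppose that the covariance matrix of $\hat x_i$ under $E$ has rank $d$, and that $r\ge d+3$. Then at most $d$ applications of Lemma 3 settle every neuron of layer $i$.*

*Proof.* Let $B$ be a set of at most $d+1$ slacks of layer $i$, and let $m_B$ be their product. Call $B$ *live* if $E(m_B^2)>0$. The empty set is live.

Subsets of live sets are live. Indeed, if $E(m_{B\setminus\ell}^2)=0$, then Cauchy–Schwarz gives
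$$E(m_B^2)=E(m_{B\setminus\ell}\cdot m_{B\setminus\ell}\ell^2)=0.$$
For live $B$ we may therefore apply Lemma 3 to its members in turn. This gives $E_B(p)=E(m_B^2p)/E(m_B^2)$, a functional of level at least 2.

Let $A$ be the $d$-dimensional affine space through $E(\hat x_i)$ whose direction is the range of the covariance matrix. Its defining equations are enforced by $E$. Hence $E_B(\hat x_i)\in A$ for every live $B$.

For a slack $\ell$, write $s_\ell=\ell-\bar\ell$. Up to sign this is a coordinate of $\hat x_i$, so it is a function on $A$. We claim that

$$E_B(s_\ell)>0\quad\text{for every live }B\text{ and }\ell\in B.\tag{4}$$

The inequality $E(m_B^2)^2\le E(m_B^2\ell^2)E(m_{B\setminus\ell}^2)$ gives $E_B(\ell^2)>0$. Since $E_B(\ell p^2)\ge0$ for affine $p$, we have $E_B(\ell)\ge0$ and $E_B(\ell^2)^2\le E_B(\ell)E_B(\ell^3)$. Thus $E_B(\ell)>0$. Finally, $E_B$ enforces $\bar\ell$, which proves (4).

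There are finitely many live sets. By (4), we can choose $\eta>0$ so that each of them has a non-empty polyhedron

$$Q_B=\{\xi\in A:s_\ell(\xi)\ge\eta\text{ for all }\ell\in B\}.$$

Let $\xi_B$ be its unique point of least Euclidean norm. Among live sets of size at most $d$, choose $B$ to *maximise* $\|\xi_B\|$.

Let $\ell$ be any slack of layer $i$ that $E_B$ does not enforce. Then $B'=B\cup\{\ell\}$ is live. By the optimality conditions and Carathéodory's theorem in the direction space of $A$, some $B''\subseteq B'$ with $|B''|\le d$ has $\xi_{B''}=\xi_{B'}$.

The set $B''$ is live, so $\|\xi_{B'}\|\le\|\xi_B\|$. Since $\xi_{B'}\in Q_B$, uniqueness gives $\xi_{B'}=\xi_B$. Consequently $s_\ell(\xi_B)\ge\eta$.

As $s_{\bar\ell}=-s_\ell$, this cannot hold for both slacks of a neuron. Hence $E_B$ settles the layer. □

**Algorithm 1: Rounding a relaxed solution**

> **Input:** $E\in\mathcal E_r$.
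> **for** $i=1,\dots,L$: find the set $B$ of Lemma 4 for layer $i$, and set $E\leftarrow E_B$.
> **Output:** the mean $z=E(x_0,\dots,x_L)$.

**Theorem 5.** *Let $E\in\mathcal E_r$ have input covariance of rank $d$, and put $d_i=\min\{d,\operatorname{rank}W_0,\dots,\operatorname{rank}W_i\}$. If*

$$r\ge3+\sum_{i=0}^{L-1}d_i,$$

*then Algorithm 1 outputs an execution $z$ with $a(z)=E(a)$ for every affine $a$ that has zero variance under $E$. In particular, $\gamma_r(\phi)=\gamma^*$ for $r\ge nL+3$.*

*Proof.* By Lemma 3, an affine function of zero variance keeps both its mean and its zero variance. The range of a covariance matrix can therefore only shrink, and settled neurons stay settled.

Once layer $i+1$ is settled, the components of $x_{i+1}-D_i(W_ix_i+b_i)$ are enforced for some diagonal 0/1 matrix $D_i$. Thus

$$\operatorname{range}\mathrm{Cov}(x_{i+1})\subseteq D_iW_i\operatorname{range}\mathrm{Cov}(x_i).\tag{5}$$

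By induction, $\mathrm{Cov}(\hat x_{i+1})$ has rank at most $d_i$ when layer $i+1$ is reached. At least $d_i+3$ levels remain at that point, so Lemma 4 applies.

At the final mean, the input bounds hold, all slacks are non-negative, and one slack of each neuron is zero. This mean is therefore an execution. Taking $a=\phi$ gives the last claim. □

Cuts on $k-1$ inputs give $d\le n-k+1$, which proves item 2 of Theorem 1. Theorem 5 also shows that, at level $nL+3$ and with one cut per network output, the feasible output means form exactly the reachable set of the network.

**Application to NN Verification.** Although (3) is non-convex, convex SDPs suffice to exploit the objective cut. The update below is that of Lan, Zheng, and Lomuscio (2023), run at a higher level.

**Corollary 6.** *Let $r\ge nL+3$.*

1. *The convex SDP obtained by adding $-\phi$ to $\mathcal G$ is infeasible if and only if the instance is robust.*
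2. *Suppose that $\mathcal G$ contains a product $(x-l)(u-x)$ of bounds for every variable. Starting from $\delta_0\le\gamma^*$, set*
$$\delta_{j+1}=\delta_j+\sqrt{\min\{E((\phi-\delta_j)^2):E\in\mathcal E_r,\ E(\phi)\ge\delta_j\}}.$$
*Then $\delta_j$ increases to $\gamma^*$. Hence every robust instance is verified after finitely many iterations.*

*Proof.* An execution with $\phi\le0$ is feasible for the first SDP. Conversely, conditioning preserves the added constraints, so Algorithm 1 turns a feasible point into such an execution.

For the second claim, evaluation at an optimal execution shows that $\delta_j\le\delta_{j+1}\le\gamma^*$. The sequence thus has a limit $\delta$, and the minima tend to zero.

The products of bounds give $E(x^2p^2)\le CE(p^2)$ for each variable $x$ and $\deg p<r$. Hence $\mathcal E_r$ is compact. A limit point of the minimisers enforces $\phi-\delta$, and Theorem 5 gives $\delta\ge\gamma^*$. □

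**Comparison with Branch-and-Bound.** A second guarantee does not involve the input dimension. A *split tree* is a binary tree in which each internal node selects a neuron, and its two outgoing edges impose $\ell=0$ and $\bar\ell=0$. The bound at a leaf is the infimum of $E(\phi)$ over those $E\in\mathcal E_1$ that enforce the slacks on its path. The same list $\mathcal G$ is used at every leaf.

**Theorem 7.** *If a split tree has $S$ leaves and every leaf bound is at least $\gamma$, then $\gamma_r(\phi)\ge\gamma$ for $r\ge\lfloor\log_2S\rfloor+2$.*

*Proof.* We adapt the size–width argument for tree-like resolution (Ben-Sasson and Wigderson 2001). Let $E\in\mathcal E_r$ enforce $\phi-t$, and descend from the root.

At each node, name the slacks so that the child $\bar\ell=0$ has at most half of the remaining leaves. If $E(\ell^2)=0$, move to the child $\ell=0$. Otherwise replace $E$ by $E_\ell$ and move to the child $\bar\ell=0$.

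There are at most $\lfloor\log_2S\rfloor$ replacements, so Lemma 3 always applies. The final functional is feasible at a leaf and has objective value $t$. Hence $t\ge\gamma$. □

This fails without the cut, since a tree with eight leaves solves the instance of Proposition 2.

**Computational Complexity.** The level-$r$ moment matrix has order $\binom{n+N+r}{r}$. For fixed $n$ and $L$, the exact relaxation thus has size polynomial in the width. We do not claim that solving it is faster than enumerating linear regions. Our guarantees assume that the constraints hold exactly.

## Lower Bounds on the Level of Exactness

**Arbitrary Cuts.** We use the following theorem (Grigoriev 2001; Schoenebeck 2008). There are constants $\kappa_0>0$ and $m_0$ such that, for each $m\ge m_0$, there exist:

- an unsatisfiable 3-CNF on $y\in\{\pm1\}^m$, with three distinct variables per clause;
- a linear functional $\tilde E$ on functions of $y$ of degree at most $\kappa_0m$, with $\tilde E(1)=1$, $\tilde E(p^2)\ge0$ and $\tilde E(\chi_Cp)=0$ whenever the degrees permit.

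Here $\chi_C$ is the indicator that clause $C$ is false.

**Theorem 8.** *Let $L\ge4$ and $0\le k<n$, and suppose that $m=(n-k)\lfloor(L-2)/2\rfloor\ge m_0$. There is an instance with $n$ inputs, $L$ hidden layers and width polynomial in $n$ and $L$ such that $\gamma^*\ge1/4$, while*

$$\gamma_r(\phi,a_1,\dots,a_k)\le-1/4$$

*for all affine functions $a_1,\dots,a_k$ and all $1\le r\le\kappa_0m/12$.*

The network stores many bits in each input by repeated folding, as in Montúfar et al. (2014). Its folds shrink so quickly that any variation caused by the bits can be cancelled by moving other inputs within single linear pieces.

*Proof.* **Step 1: the network.** Put $s=n-k$, $q=\lfloor(L-2)/2\rfloor$, $J=2q$ and $\eta=1/(16nJ)\le1/32$. Name the variables of the formula $y_{\rho,j}$, with *role* $1\le\rho\le s$ and $1\le j\le q$. We choose $\tau>0$ sufficiently small and then $K$ sufficiently large, both independently of the cuts. The input box is $[0,3s+3]^n$.

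For each input $\alpha$ and role $\rho$, a *gadget* computes

$$u_0=x_0(\alpha)-3\rho,\qquad u_i=|u_{i-1}|-\eta^i\quad(1\le i\le J).$$

It has the neurons $\mathrm{ReLU}(\pm u_{i-1})$ in layer $i\le J$. In layer $J+1$ it has the four neurons $\mathrm{ReLU}(\pm w)$ and $\mathrm{ReLU}(w\pm1)$, where $w=u_J/\tau^2$. Always-active neurons $\mathrm{ReLU}(u_i+3s+1)$ carry $u_0,\dots,u_{J-1}$ to layer $J+1$. The following quantities are then affine in that layer:

$$\beta_j=u_{2j-2}/\eta^{2j-1},\qquad\pi=|u_J|/\tau,\qquad H=\max\{0,1-|w|\}.$$

Two further neurons, $\zeta_+=\mathrm{ReLU}(x_0(1)-3s-2)$ and $\zeta_-=\mathrm{ReLU}(1-x_0(1))$, are copied through all layers.

Layer $J+2$ has a *role neuron* $\mathrm{ReLU}(1-\sum_\alpha H^{\alpha,\rho})$ for each $\rho$. For each clause $\bigvee_{t=1}^3(y_{\rho_t,j_t}=\sigma_t)$ and each triple of inputs $(\alpha_1,\alpha_2,\alpha_3)$, with repetitions allowed, it has a *clause neuron* with pre-activation

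$$h=-2-\sum_{t=1}^3\left(\sigma_t\beta_{j_t}^{\alpha_t,\rho_t}+\pi^{\alpha_t,\rho_t}\right)+K(\zeta_+-\zeta_-).\tag{6}$$

The last term serves only to make the true range of $h$ large. Any further layers copy layer $J+2$ neuron by neuron. The objective $\phi$ is the sum of all role and clause neurons, plus $KM\zeta_--1/4$, where $M$ is the number of clause neurons.

**Step 2: robustness.** Since ReLU is increasing and 1-Lipschitz, $\phi$ is at least its value for $K=0$. If some role neuron is at least 1, then $\phi\ge3/4$.

Otherwise every role has a gadget with $|u_J|<\tau^2\le\eta^{J+1}$. In such a gadget, downward induction gives $|u_i|\le2\eta^{i+1}$, and therefore $|\beta_j|\ge1-2\eta$.

Choose one such gadget per role. The signs of their $\beta_j$ form an assignment, which falsifies some clause. The corresponding clause neuron is at least $1-6\eta-3\tau\ge1/2$. Thus $\gamma^*\ge1/4$.

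**Step 3: codes and segments.** Let $z_\alpha$ collect input $\alpha$ and all neurons of its gadgets. Restrict that input to the window $3\rho+[-1,1]$, and let $u=(u_0,\dots,u_J)$ belong to the gadget of role $\rho$.

Gadgets of other roles are at least 2 away from their centre and have all later values at least 1. Their neurons are therefore affine in $u_0$. In the gadget of role $\rho$ we have
$$\mathrm{ReLU}(\pm u_{i-1})=(u_i+\eta^i\pm u_{i-1})/2,$$
and the last four neurons are affine in $u_J$ wherever $w\ge1$. Hence there is a linear map $\Lambda_\rho$ such that

$$z_\alpha=\Lambda_\rho u+\text{constant}\tag{7}$$

wherever $w\ge1$. The same formula, with another constant, holds wherever $u_J=0$.

A *code* is an input value in the window with $u_J=0$ and $u_{i-1}=\epsilon_i(\eta^i+u_i)$, where $\epsilon_{2j-1}=\epsilon_{2j}=y_{\rho,j}$. Explicitly,

$$u_i=\sum_{l=i+1}^J\eta^l\epsilon_{i+1}\cdots\epsilon_l.$$

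Paired signs cancel, so $u_i$ has degree at most 2 in $y$. Write $\|\cdot\|_1$ for the sum of the absolute coefficients of a multilinear polynomial. Then $\|u_i\|_1\le2\eta^{i+1}$.

For $0\le i<J$, define two *segments* of input values, parametrised by $\theta\in[-1,1]$, through

$$u_i=\pm\eta^i(3+\theta)/8,\qquad u_{i-1}=\pm(\eta^i+u_i),\qquad u_{l-1}=\eta^l+u_l\quad(1\le l<i).$$

The same sign is used in both places, and the second equation is omitted when $i=0$. For $l>i$ we then have
$$u_l=|u_i|-\eta^{i+1}-\dots-\eta^l\ge\eta^J/8.$$
In particular $w\ge1$, and no neuron of $z_\alpha$ changes phase along a segment.

The derivative $du/d\theta$ equals $\pm\eta^i/8$ in position $i$ and $\eta^i/8$ in every other position. The derivatives of the two segments therefore differ only in position $i$, by $\eta^i/4$.

**Step 4: neutralising the cuts.** Set all copies of $\zeta_\pm$, and all variables from layer $J+2$ onwards, to zero. The vector $(a_1,\dots,a_k)$ then has the form $\sum_\alpha\Phi_\alpha z_\alpha+\text{constant}$. Each segment of each input has a velocity $\omega=\Phi_\alpha\,dz_\alpha/d\theta\in\mathbb R^k$.

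Consider families of segments that belong to distinct inputs and have linearly independent velocities. Choose one of maximum size $k'\le k$ and, subject to this, of maximum volume. This is the barycentric spanner argument (Awerbuch and Kleinberg 2008). Denote the chosen velocities by $\omega_1,\dots,\omega_{k'}$.

Every velocity of an unchosen input lies in their span, by maximality of size. Its coefficients lie in $[-1,1]$, since otherwise an exchange would increase the volume.

Give $s$ unchosen inputs codes, one for each role. Fix every other unchosen input at the midpoint of a segment. By (7), an input $\alpha$ with a code of role $\rho$ contributes

$$\text{constant}+\sum_{i=0}^{J-1}\frac{4u_i(y)}{\eta^i}\left(\omega_{\alpha,\rho,i,+}-\omega_{\alpha,\rho,i,-}\right).$$

The total contribution of the codes is therefore a constant plus $\sum_t\lambda_t(y)\omega_t$, where
$$\deg\lambda_t\le2,\qquad\|\lambda_t\|_1\le16\eta sJ\le1.$$
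Place the $t$-th chosen input at $\theta=-\lambda_t(y)$ on its segment.

Let $z(y)$ be the resulting execution up to layer $J+1$, followed by zeros. Its entries have degree at most 2. The functions $a_1,\dots,a_k$ are constant on it, $\phi=-1/4$, and every product $\ell\bar\ell$ vanishes. Define $E(p)=\tilde E(p(z(y)))$. It remains to check the inequalities in (2).

**Step 5: the inequalities.** Call a function of $y$ *simple* if it is a non-negative combination of indicators of subcubes of codimension at most 2. Call it *good* if it is such a combination with codimension at most 3, plus a real combination of the $\chi_C$.

If $\deg\theta\le2$ and $\|\theta\|_1\le1$, then $1\pm\theta$ are simple. Hence $\psi(\theta(y))$ is simple whenever $\psi$ is affine and non-negative on $[-1,1]$. We show that $g(z(y))$ is good for every local inequality $g$.

*(a) Inputs, the neurons $\zeta_\pm$, and gadgets not holding a code.* The arguments of $g$ move affinely, through values attained by executions, as one parameter ranges over $[-1,1]$. This parameter is either the segment parameter or the value $u_0$ of a code. It has coefficient norm at most 1, so $g(z(y))$ is simple.

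*(b) Folding and carrying neurons of a gadget holding a code.* These depend only on one value $u_{i-1}=\epsilon_i\eta^i(1+\theta)$, where $\theta=u_i/\eta^i$. After fixing the bit $\epsilon_i$, argument (a) applies.

*(c) The last four neurons of such a gadget, the role neurons, and later copies.* These are constant, at values attained by executions.

*(d) Clause neurons.* Their post-activation is set to zero. The norm $\|h(z(y))\|_1$ is bounded independently of $K$ and of the cuts. For large $K$, the true range of $h$ contains an interval $[-T,0]$ with $T$ above this bound. Thus $g$ is a non-negative combination of $T+h$, which is simple, and $-h$.

If all three gadgets in (6) hold codes, then

$$-h=\Big(1+\sum_t\sigma_ty_{\rho_t,j_t}\Big)+(1+e),\qquad\deg e\le2,\quad\|e\|_1\le6\eta.$$

The first bracket is non-negative unless the clause is false, and the second is simple. So $-h$ is good.

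Otherwise some gadget in (6) holds no code. For each such gadget, $\pi-\eta^J/(8\tau)$ is simple by the argument in (a). The norms $\|\beta_j\|_1$ are bounded independently of $\tau$ and of the cuts. So $-h$ is simple for small $\tau$.

Finally, expand a product of $j$ local inequalities times $p^2$, where $j+2\deg p\le2r$. Terms containing some $\chi_C$ vanish under $\tilde E$. Every other term is a non-negative multiple of $(\chi\,p(z(y)))^2$, where $\chi$ indicates a subcube of codimension at most $3j$. All degrees are at most $12r\le\kappa_0m$. Hence $E\in\mathcal E_r$. □

For $L\ge4$ we have $m\ge(n-k)L/5$, and $R\ge1$ covers the case $m<m_0$. This proves item 3 of Theorem 1.

**One Cut per Layer.** Lan, Zheng, and Lomuscio (2023) place one cut on each pair $(x_i,x_{i+1})$. With suitable directions, this layout removes the dependence on depth as well.

**Corollary 9.** *With one cut on each pair $(x_i,x_{i+1})$, relaxation (3) can always be made exact at level*

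$$3+\sum_{i=0}^{L-1}\max\{n-i,0\}\le3+\frac{n(n+1)}2.$$

*For $L\ge4$, the worst-case level under the best choice of such cuts is $\Theta(n\min\{n,L\})$.*

*Proof.* Use the objective cut on the last pair, and a cut on $v_i^{\mathsf T}x_i$ for each $i\le L-2$. By (5), when Algorithm 1 has settled layer $i$, the range of $\mathrm{Cov}(x_i)$ lies in one of finitely many subspaces determined by the weights and $v_0,\dots,v_{i-1}$.

Choose $v_i$ not orthogonal to any non-zero subspace in this family. Its cut then lowers each positive dimension by one. By induction, layer $i+1$ costs at most $\max\{n-i,0\}$ levels.

For the lower bound we may assume $n\ge8$. Apply the construction of Theorem 8 with both the depth and the number of cuts equal to $L'=\min\{L,\lfloor n/2\rfloor\}$, and append copying layers. Cuts on pairs with $i\ge L'$ involve only variables set to zero, so they hold automatically. □

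**Layer-based Blocks.** The *layer-based* level-$r$ relaxation has one functional for each pair $(x_i,x_{i+1})$. Each satisfies those constraints of (2) that involve only its variables. Consecutive functionals agree on polynomials of degree at most $2r$ in their shared layer.

This loses nothing at level 1 for constraints confined to these pairs, but it has no analogue of Theorem 5. The reason is a classical obstruction to separation by polynomials (Mostowski 1976).

**Proposition 10.** *For every $r$, there is an instance with three inputs, hidden widths $(4,5,2)$ and $\gamma^*\ge1/2$ whose layer-based level-$r$ relaxation, with the objective cut, has value at most $-1/2$.*

*Proof.* Let $(a,b,w)\in[-1,1]^3$. The layers are as follows.

1. The first computes $2a+b+4$, $a+2b+4$ and $\mathrm{ReLU}(\pm w)$. The inputs are affine in these.
2. The second computes $|w|$, $\mathrm{ReLU}(\pm a-1+10w)$ and $\mathrm{ReLU}(\pm b-1+10w)$. Let $F$ be the sum of the last four.
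3. The third computes $|w|$ and $\mathrm{ReLU}(1-F/\varepsilon)$.

Put $\phi=\mathrm{ReLU}(1-F/\varepsilon)+40|w|/\varepsilon-1/2$. Executions satisfy $F\le40|w|$, so $\gamma^*\ge1/2$.

Set $w=0$, and define

$$Q=[-1,1]^2,\qquad Z=\{(a,b):|2a+b|\le3,\ |a+2b|\le3\},\qquad Z_\varepsilon=Z\cap\{F\ge\varepsilon\}.$$

We claim that, for some $\varepsilon>0$, there are probability measures on $Q$ and $Z_\varepsilon$ with equal moments up to degree $2r$.

Otherwise, for every small $\varepsilon$, convex separation gives a polynomial of degree at most $2r$ that is positive on $Q$ and negative on $Z_\varepsilon$. After normalisation, a subsequence converges to some $p\ne0$ with $p\ge0$ on $Q$ and $p\le0$ on $Z\setminus Q$.

This polynomial changes sign across $\{1\}\times(-1,1)$, so $a-1$ divides it with odd multiplicity. It does not change sign across $\{1\}\times(-2,-1)$, so the multiplicity is even. This contradiction proves the claim.

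Use the measure on $Q$ for the first block. For the other two blocks, propagate the measure on $Z_\varepsilon$ through the network. Every neuron stays within its true range, so all local inequalities hold on the supports. In the last block, $\phi$ is identically $-1/2$. □

## Conclusions

A single zero-variance cut makes the global SDP hierarchy for ReLU networks exact at a level independent of width and weights, whereas no convex level is exact for all instances. For $1\le k<n$ cuts and depth $L\ge4$, the worst-case level is $\Theta((n-k)L)$, even when the cuts are tailored to the instance. One suitably chosen cut per layer makes the level independent of depth. These guarantees rely on moments that couple distant layers. The sharp constants, the lower bound for depths below four, and the effect of enforcing the cuts only approximately remain open.
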